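# Exact Duality for GANs with Non-Convex Discriminator Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Farnia and Tse showed that a generative adversarial network (GAN) with a convex discriminator set minimizes a divergence plus a penalty for missing the moments of the data. Sets of neural nets are not convex. Combining $m$ nets is known to restore the identity approximately, and to restore it exactly on a finite sample once $m$ exceeds the sample size. We prove that the identity holds exactly for finite $m$, for general distributions and every convex lower semicontinuous divergence, once an arbitrarily small frozen Gaussian offset is added to the discriminator. For a given generator, the number of additional nets obeys the exponential moment bounds of a Poisson variable whose mean is the Gaussian width of the discriminator set. The same bound holds at the divergence-minimizing generator of an arbitrary compact, continuous family. The bound is optimal, and convexity is necessary if nothing is randomized. As an application, a Kullback–Leibler GAN with $n$ randomly weighted fake samples and a norm-bounded two-layer ReLU discriminator satisfies exact duality at width $O(\sqrt n)$, with no offset.

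## 1 Introduction

A GAN [1] fits a generator $G\in\mathcal G$ to a data distribution $P_X$ by playing it against a discriminator $D$. If $D$ may be any function, the game minimizes a divergence between $P_X$ and the law $P_{G(Z)}$ of the generated samples [1, 3, 4]. Farnia and Tse [2, Theorem 1] determined what is minimized when $D$ is confined to a *convex* set $\mathcal D$. For a divergence $d$ with conjugate $d^*$, they proved

$$
\begin{aligned}
&\inf_{G\in\mathcal G}\ \sup_{D\in\mathcal D}\ \Big\{\mathbb E_{P_X}[D]-d^*_{P_{G(Z)}}(D)\Big\}\\
&\qquad=\inf_{G\in\mathcal G}\ \min_Q\ \Big\{d(P_{G(Z)},Q)+\sup_{D\in\mathcal D}\big(\mathbb E_{P_X}[D]-\mathbb E_Q[D]\big)\Big\}.
\end{aligned}\tag{1}
$$

Other versions of this identity [5–8] also assume convexity, which a set $\mathcal F$ of neural nets generally lacks. The usual remedy is the set $\mathcal F_m$ of convex combinations of $m$ nets. This set approximates the convex hull of $\mathcal F$, so (1) holds up to an error, which is $O(\sqrt{\log m/m})$ by [2, Theorem 4]. If the objective depends on only $n$ sample points, Carathéodory's theorem removes the error at $m=n+1$. That argument gives nothing for continuous distributions.

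Can a non-convex set $\mathcal F_m$ satisfy (1) exactly, with $m$ determined by the complexity of $\mathcal F$? In the worst case it cannot: we show that if (1) holds for all divergences, then the discriminator set is convex up to additive constants. However, the worst case is unstable. Draw a Gaussian random function $\xi$ once, and add it to every discriminator. For a given generator, we prove that (1) holds for $\xi+\mathcal F_m$ whenever $m\ge M$, where

$$
\mathbb E\big[s^{M-1}\big]\le e^{(s-1)w}\qquad\text{for all }s>1. \tag{2}
$$

Here $w$ is the Gaussian width of $\mathcal F$ relative to $\xi$. The right side is the generating function of a Poisson variable with mean $w$, and it cannot be lowered. It does not involve the divergence or the data, and no smoothness of the divergence is needed.

We then treat families of generators, and apply the result to vanilla GAN, optimal transport GANs and neural net discriminators. For smooth nets of any depth, $M$ is almost surely finite however small the offset is. For the Kullback–Leibler (KL) divergence, random weights on the fake samples can replace the offset.

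## 2 Divergence Measures and Discriminator Sets

### 2.1 Divergences and their conjugates

Let $\mathcal X$ be a compact metric space. We give $C(\mathcal X)$ the uniform norm, and the distributions on $\mathcal X$ the weak topology. As in [2], we assume that $Q\mapsto d(P,Q)$ is non-negative, convex and lower semicontinuous. We also assume that it is not identically $+\infty$. Define

$$
d_P^*(D)=\sup_Q\big\{\mathbb E_Q[D]-d(P,Q)\big\},\qquad J_P(D)=\mathbb E_{P_X}[D]-d_P^*(D).
$$

The objective $J_P$ is finite and concave. Both $d_P^*(D+h)-d_P^*(D)$ and $\mathbb E_{P_X}[h]$ lie in $[\min h,\max h]$, so

$$
|J_P(D+h)-J_P(D)|\le \operatorname{osc}(h):=\max h-\min h. \tag{3}
$$

We use the convex case as an ingredient. By [2, Lemma 1], every non-empty convex $\mathcal D\subset C(\mathcal X)$ satisfies

$$
\sup_{D\in\mathcal D}J_P(D)=\min_Q\Big\{d(P,Q)+\sup_{D\in\mathcal D}\big(\mathbb E_{P_X}[D]-\mathbb E_Q[D]\big)\Big\}. \tag{4}
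$$

### 2.2 Gaussian offsets and Gaussian width

Let $g_1,g_2,\dots$ be independent standard normal variables. Choose $e_1,e_2,\ldots\in C(\mathcal X)$ so that

$$
\xi=\sum_i g_ie_i
$$

converges uniformly almost surely. Every centered Gaussian process with continuous paths on $\mathcal X$ has such an expansion, and $\mathbb E\|\xi\|_\infty^2<\infty$ [26]. Since $\sum_ie_i(x)^2\le\mathbb E\|\xi\|_\infty^2$, the map $a\mapsto D_a=\sum_ia_ie_i$ is bounded from $\ell_2$ to $C(\mathcal X)$.

We consider sets $\mathcal F=\{D_a:a\in A\}$, where $A\subset\ell_2$ is non-empty and compact but otherwise arbitrary. The *Gaussian width* is

$$
w=\sup_n\ \mathbb E\max_{a\in A}\sum_{i\le n}g_ia_i .
$$

Replacing $e_i$ by $\sigma e_i$ and $A$ by $A/\sigma$ leaves $\mathcal F$ unchanged. It turns the offset into $\sigma\xi$ and the width into $w/\sigma$. Finally, let

$$
\mathcal F_m=\Big\{\sum_{j=1}^m\lambda_jD_j:\ D_j\in\mathcal F,\ \lambda_j\ge0,\ \sum_j\lambda_j=1\Big\}.
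$$

The divergence, the data distribution and all function classes are fixed before $\xi$ is drawn.

## 3 Divergence minimization in GANs: duality without convexity

Fix a non-empty convex set $\mathcal C\subset C(\mathcal X)$, possibly $\{0\}$, and consider the discriminator sets

$$
\mathcal D_m=\mathcal C+\xi+\mathcal F_m .
$$

For $\mathcal D=\mathcal D_m$, write the left side of (1) as $\inf_GV_m(G)$ and the right side as $\inf_GV(G)$. The moment penalty depends only on the convex hull of $\mathcal D_m$, so $V$ does not depend on $m$. By (4), $V_m(G)$ increases to $V(G)$ as $m\to\infty$.

**Theorem 1.** *Suppose that $\{P_{G(Z)}:G\in\mathcal G\}$ is a union of $N$ compact convex sets, and that $d$ is jointly convex and jointly lower semicontinuous in $(P,Q)$ when $P$ ranges over any one of them. Then there is a random variable $M\in\{1,2,\dots,\infty\}$ such that (1) holds for $\mathcal D=\mathcal D_m$ whenever $m\ge M$, and*

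$$
\mathbb E\big[s^{M-1}\big]\le N e^{(s-1)w}\qquad\text{for all }s>1. \tag{5}
$$

*In particular, (1) holds with probability at least $1-\delta$ if*

$$
m\ge \tfrac32\big(w+\log(N/\delta)\big).
$$

*If $N=1$, then $\mathbb E[M]\le1+w$.*

*Proof.* See Section 8.1.

For a set consisting of one model, the joint conditions reduce to those of Section 2.1. The theorem therefore covers every finite $\mathcal G$, with $N=|\mathcal G|$. Generators described by $b$ bits need $O(w+b)$ nets at fixed confidence.

The convex part $\mathcal C$ does not enter the bound. Taking $\xi=0$ and $A=\{0\}$ gives $M=1$ for each generator, which is the theorem of Farnia and Tse.

A generator that minimizes $V$ depends on $\xi$, so the case $N=1$ does not apply to it. The next theorem shows that this selection nevertheless costs nothing.

**Theorem 2.** *Let $\mathcal G$ be arbitrary. There is a random variable $M$ satisfying (2) such that, for all $m\ge M$,*

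$$
\inf_{G\in\mathcal G}V(G)=\inf\big\{V_m(G):\ G\in\mathcal G,\ V_m(G)=V(G)\big\}.
$$

*If $\mathcal G$ is a compact metric space on which $V$ and $V_m$ are continuous, then some minimizer $G^*$ of $V$ satisfies $V_m(G^*)=V(G^*)$.*

*Proof.* See Section 8.2.

Theorem 2 gives exact duality at the solution of the divergence minimization problem. It does not exclude another generator with a smaller value of $V_m$, and we do not know whether the factor $N$ can be removed from (5). The following consequence bounds the gap for all generators and involves no offset.

**Corollary 1.** *Suppose $w<\infty$. For arbitrary $\mathcal G$ and $\mathcal D=\mathcal C+\mathcal F_m$, the right side of (1) is at most the left side plus $8w\,\mathbb E[\operatorname{osc}(\xi)]/m$.*

*Proof.* See Section 8.3.

## 4 Exact duality for specific divergence measures

### 4.1 f-divergence: vanilla GAN and KL-GAN

With their standard extension to singular distributions, f-divergences are jointly convex and lower semicontinuous, so Section 3 applies to them. It also covers vanilla GAN when the nets are combined before the sigmoid.

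**Example 1.** Let $\mu=P+P_X$. Set $d(P,Q)=2\,\mathrm{JSD}(Q,\mu-Q)$ if $Q\le\mu$, and $d(P,Q)=\infty$ otherwise, where JSD is the Jensen–Shannon divergence. This $d$ is jointly convex and lower semicontinuous. With $r=\mathrm dQ/\mathrm d\mu$,

$$
d(P,Q)=\log4+\int\big(r\log r+(1-r)\log(1-r)\big)\,\mathrm d\mu .
$$

The supremum defining $d_P^*(D)$ is attained at $r=(1+e^{-D-\lambda})^{-1}$, where $\lambda$ normalizes $Q$. Hence

$$
J_P(D)=\log4+\max_{\lambda\in\mathbb R}\Big\{\mathbb E_{P_X}\Big[\log\frac1{1+e^{-D-\lambda}}\Big]+\mathbb E_P\Big[\log\frac1{1+e^{D+\lambda}}\Big]\Big\}.
$$

Up to a constant, this is the vanilla GAN objective with logit $D$ and a free bias. The entropic dual of a linear logistic discriminator appears in [23].

For $d(P,Q)=\mathrm{KL}(Q\|P)$ we have $d_P^*(D)=\log\mathbb E_P[e^D]$. Adding $\xi$ to $D$ is then equivalent to reweighting $P$ by $e^\xi$. This gives exact duality for $\mathcal F_m$ itself.

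**Theorem 3.** *Let $d(P,Q)=\mathrm{KL}(Q\|P)$, let $\mathcal F$ be any non-empty compact subset of $C(\mathcal X)$, and let $\mathcal G$ be finite. Fix latent points $z_1,\dots,z_n$ and $\sigma>0$. Let $Z$ equal $z_i$ with probability $\pi_i\propto e^{\sigma g_i}$. Then, for each $P_X$, the conclusions of Theorem 1 hold for $\mathcal D=\mathcal F_m$, with $N=|\mathcal G|$ and*

$$
w=\frac1\sigma\max_{G\in\mathcal G}\ \mathbb E\max_{D\in\mathcal F}\sum_{i=1}^ng_iD(G(z_i)).
$$

*Proof.* See Section 8.4.

Here $w$ is $n/\sigma$ times the empirical Gaussian complexity of $\mathcal F$, the quantity that controls generalization. If that complexity tends to zero, then $o(n)$ nets suffice for fixed $\sigma$, $N$ and $\delta$. The effective sample size $1/\sum_i\pi_i^2$ is asymptotic to $ne^{-\sigma^2}$, so reweighting changes it by only a constant factor.

**Example 2.** The weights cannot be omitted. Let $P=P_X$ be uniform on $n$ points, and let $\mathcal F$ consist of their indicator functions. By Jensen's inequality, only constants maximize $J_P$, so (1) requires $m\ge n$. With random weights, Theorem 3 gives $\mathbb E[M]\le1+\sqrt{2\log n}/\sigma$.

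### 4.2 Optimal transport cost: Wasserstein GAN and hybrids

Let $c\ge0$ be a lower semicontinuous cost with $c(x,x)=0$. The transport cost $\mathrm{OT}_c$ is jointly convex and lower semicontinuous. Its conjugate is $\mathbb E_P[D^c]$, where $D^c(x)=\sup_{x'}\{D(x')-c(x,x')\}$ [2, Theorem 3]. For $m\ge M$, Theorem 1 therefore identifies

$$
\inf_{G\in\mathcal G}\ \sup_{D\in\mathcal D_m}\ \mathbb E[D(X)]-\mathbb E[D^c(G(Z))]
$$

with a moment-penalized transport problem. The hybrids $\inf_{Q'}\{\mathrm{OT}_c(P,Q')+d_f(Q',Q)\}$ of [2] are covered as well, since minimizing over $Q'$ preserves both joint properties.

## 5 Exact duality for neural net discriminators

Every architecture with smooth activations fits the setting of Section 2.2.

**Theorem 4.** *Let $\mathcal X\subset\mathbb R^k$, and let $\Theta\subset\mathbb R^p$ be a compact subset of the centered ball of radius $\rho$. Let $\mathcal F=\{f_\theta:\theta\in\Theta\}$, where $f_\theta(x)$ is $C^\infty$ on $\mathbb R^p\times\mathbb R^k$. There is a continuous Gaussian process $\xi_0$, depending only on $\mathcal X$, such that the following hold for $\xi=\sigma\xi_0$ and every $\sigma>0$.*

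*(a) Theorems 1 and 2 apply with $w\le L\rho\sqrt p/\sigma$.*

*(b) Under the assumptions of Theorem 1, for every $\eta\in(0,1]$, identity (1) holds with probability at least $1-\delta$ if $m\ge C_\eta\sigma^{-\eta}+\log_2(N/\delta)$.*

*The finite constants $L$ and $C_\eta$ do not depend on $\sigma$, $d$, $P_X$ or $\mathcal G$.*

*Proof.* See Section 8.5, where $L$ is a Lipschitz constant of $\theta\mapsto f_\theta$ in a Sobolev norm.

By (3), the offset moves either side of (1) by at most $\sigma\operatorname{osc}(\xi_0)$. The number of nets needed for exactness grows more slowly than any power of $1/\sigma$.

Non-smooth nets are covered on finite samples. If $\mathcal X$ is finite, every compact $\mathcal F$ fits Section 2.2, with independent offsets at the points of $\mathcal X$. Theorem 3 gives the following statement about a single network with no offset.

**Corollary 2.** *In the setting of Theorem 3, suppose $\|x\|_2\le R$ on $\mathcal X\subset\mathbb R^k$. Let $\mathcal D$ be the set of two-layer nets*

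$$
D(x)=\sum_{j=1}^mc_j\max\{0,\langle v_j,x\rangle\},\qquad\sum_j|c_j|\,\|v_j\|_2\le B .
$$

*Then (1) holds with probability at least $1-\delta$ if $m\ge3BR\sqrt n/\sigma+\frac32\log(|\mathcal G|/\delta)$.*

*Proof.* See Section 8.4.

This width does not depend on the input dimension or on the number of real samples. Arguments based on Carathéodory's theorem [12–14] give a width linear in the sample size.

## 6 Optimality of the assumptions and of the bound

**Theorem 5.**

*(a) Let $P_X$ have full support, and let $\mathcal D\subset C(\mathcal X)$ be a fixed non-empty compact set. If (1) holds for every divergence and every single generative model, then $\mathcal D+\mathbb R$ is convex.*

*(b) For every $w>0$ there is a sequence of instances of Theorem 1, with the KL divergence, $N=1$ and width $w$, whose least valid $M$ satisfies*

$$
M-1\ \xrightarrow{\ \mathrm{law}\ }\ \mathrm{Poisson}(w),\qquad \mathbb E\big[s^{M-1}\big]\to e^{(s-1)w}\quad\text{for all }s>1 .
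$$

*(c) There is an instance with $A$ compact and $w=\infty$ in which, almost surely, (1) fails for every $m$.*

*Proof.* See Section 8.6.

By (a), no deterministic offset can replace $\xi$ for all divergences. By (b), the constant in the exponent of (2) is exact. By (c), finite width cannot be weakened to compactness.

## 7 Related Work

Liu and Chaudhuri [5] proved a version of (1) for f-divergences on general measurable spaces. Husain, Nock and Williamson [6] related it to autoencoders, and Birrell et al. [7] developed it into the theory of $(f,\Gamma)$-divergences. Husain, De Bortoli and Nock [8] recovered the optimal $Q$ from the optimal discriminator. These identities assume convexity on the discriminator side.

For non-convex classes, Arora et al. [9] and Gidel et al. [10] obtained approximate equilibria by combining nets. Reis and Rothvoss [11] sharpened approximate Carathéodory bounds through discrepancy theory. Exact results include the representer theorem of Rosset et al. [12] and the convex reformulations of two-layer nets [13] and Wasserstein GANs [14]. Polyanskiy and Wu [20] proved exact sparsity far below the Carathéodory bound for maximum likelihood estimates of one-dimensional mixtures, using complex analysis.

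Our proof draws on Gaussian and convex geometry. For Euclidean projection onto a polyhedron, the expected dimension of the face reached follows from Stein's identity, as in Meyer and Woodroofe [15]. This gives the first-moment form of our bound for a single quadratic objective. Steiner formulas describe the whole distribution for projections onto cones [18], and the volume scaling in Lemma 1 is familiar from mixed subdivisions [19]. The first inequality in Lemma 2 is the known bound on the Wills functional [16, 17]. Our contribution is a dilation argument that handles arbitrary convex objectives together with an outer optimization over a family of them.

Removing worst cases by small perturbations is the idea of smoothed analysis [21]. Frozen random additions to a network [22] and random sample weights [24] have been used before to represent uncertainty.

## 8 Appendix

We use two classical results. Prékopa's theorem [25] says that marginals of log-concave functions are log-concave. The Sudakov–Fernique inequality [26] says that if centered Gaussian processes satisfy $\mathbb E(X_a-X_b)^2\le\mathbb E(Y_a-Y_b)^2$ for all $a,b$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

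### 8.1 Proof of Theorem 1

Three lemmas precede the proof. Let $\phi$ be the standard Gaussian density on $\mathbb R^n$. For a polytope $K\subset\mathbb R^n$ and $t\ge0$, put

$$
\psi_t(y)=\max_{u\in K}\phi(y+tu),\qquad W_K(t)=\int\psi_t(y)\,\mathrm dy .
$$

**Lemma 1.** *Let $\Phi_1,\dots,\Phi_r:\mathbb R^n\to\mathbb R$ be strictly convex. For $g\in\mathbb R^n$, let $l(g)$ be the smallest index maximizing*

$$
v_l(g)=\min_{u\in K}\Phi_l(g+u),
$$

*and let $u(g)$ be the minimizer for that index. Let $j(g)$ be the dimension of the face of $K$ whose relative interior contains $u(g)$. If $g$ is standard Gaussian, then $\mathbb E[s^{j(g)}]\le W_K(s-1)$ for all $s>1$.*

*Proof.* Put $t=s-1$ and define

$$
T(g)=g-t\,u(g).
$$

We show that $T$ is injective and multiplies volume by $s^{j(g)}$.

*Injectivity.* Fix $g$, and write $u=u(g)$, $z=g+u$ and $y=T(g)$. Then

$$
y+sK=z+s(K-u)\ \supset\ z+(K-u)=g+K,
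$$

since $K-u$ is convex and contains $0$. Hence $\tilde v_l(y):=\min_{u'\in K}\Phi_l(y+su')$ is at most $v_l(g)$ for every $l$.

For $l=l(g)$ and $u'\in K$, convexity and the optimality of $u$ give

$$
\Phi_l\big(z+s(u'-u)\big)-\Phi_l(z)\ \ge\ s\big(\Phi_l(z+u'-u)-\Phi_l(z)\big)\ \ge\ 0 .
$$

So $\tilde v_l(y)=v_l(g)$ for this index, and $u$ is the unique minimizer defining $\tilde v_l(y)$. The value at $l(g)$ is unchanged and no other value has increased. Therefore $l(g)$ is the smallest index maximizing $\tilde v_l(y)$. Thus $y$ determines $l(g)$, then $u$, and finally $g=y+tu$.

*Volume.* For an index $l$ and a non-empty face $F$ of $K$, possibly $K$ itself, let

$$
R_{l,F}=\{g:\ l(g)=l,\ u(g)\in\operatorname{relint}F\}.
$$

These finitely many sets partition $\mathbb R^n$. For each fixed index, the minimum value and the unique minimizer are continuous in $g$. Hence $R_{l,F}$ is $\sigma$-compact, $T$ is continuous on it, and $T(R_{l,F})$ is Borel.

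Let $E$ be the linear space parallel to $F$, and write $g=(g',g'')\in E^\perp\times E$. All points of $F$ have the same component $q$ in $E^\perp$.

Take $g\in R_{l,F}$. Because $u(g)\in\operatorname{relint}F$, the point $z=g+u(g)$ is a local minimizer of $\Phi_l$ on the affine space $g'+q+E$. By strict convexity it is the unique minimizer on that space. Its component in $E$ is therefore a function $\zeta(g')$ of $g'$ alone. Since $T(g)=sg-tz$,

$$
T(g',g'')=\big(g'-tq,\ \ sg''-t\zeta(g')\big)\qquad\text{on }R_{l,F}.
$$

This map translates the first coordinate and dilates each section parallel to $E$ by the factor $s$. By Fubini's theorem,

$$
s^{\dim F}\int_{R_{l,F}}\psi_t(T(g))\,\mathrm dg=\int_{T(R_{l,F})}\psi_t(y)\,\mathrm dy. \tag{6}
$$

Combining the two properties,

$$
\begin{aligned}
\mathbb E\big[s^{j(g)}\big]&=\sum_{l,F}s^{\dim F}\int_{R_{l,F}}\phi(g)\,\mathrm dg\\
&\overset{(a)}\le\sum_{l,F}s^{\dim F}\int_{R_{l,F}}\psi_t(T(g))\,\mathrm dg\\
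&\overset{(b)}=\sum_{l,F}\int_{T(R_{l,F})}\psi_t(y)\,\mathrm dy\ \overset{(c)}\le\ W_K(t).
\end{aligned}
$$

Step (a) uses $g=T(g)+tu(g)$, and (b) is (6). In (c), the images are disjoint because $T$ is injective. ∎

**Lemma 2.** *For $t>0$, we have $W_K(t)\le\exp\big(t\,\mathbb E\max_{u\in K}\langle g,u\rangle\big)$. If $|u_i|\le b_i$ for all $u\in K$ and all $i$, then also $W_K(t)\le\prod_i(1+tb_i)$.*

*Proof.* The first bound is known [16, 17], and we recall a short proof. We have

$$
\psi_t(y)=(2\pi)^{-n/2}\exp\big(-\tfrac12\operatorname{dist}(y,-tK)^2\big),
$$

and the distance is jointly convex in $(y,t)$ for $t\ge0$. By Prékopa's theorem, $\log W_K$ is concave. Since $W_K(0)=1$, for $0<\tau<t$ we get

$$
\frac{\log W_K(t)}t\le\frac{\log W_K(\tau)}\tau\le\frac1\tau\log\mathbb E\exp\Big(\tau\max_{u\in K}\langle-g,u\rangle\Big).
$$

The last step uses $\phi(y+\tau u)\le\phi(y)e^{-\tau\langle y,u\rangle}$. Letting $\tau\to0$ proves the first bound.

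For the second, replace $K$ by the larger box $\prod_i[-b_i,b_i]$. The integral then factorizes, with $i$-th factor $1+2tb_i/\sqrt{2\pi}\le1+tb_i$. ∎

**Lemma 3.** *In the setting of Section 2.2, let $J_1,\dots,J_r:C(\mathcal X)\to\mathbb R$ be concave and Lipschitz. Put*

$$
U_l^m=\max_{D\in\mathcal F_m}J_l(\xi+D),\qquad U_l=\sup_mU_l^m .
$$

*Let $M$ be the least $m$ for which some $l$ satisfies $U_l^m=U_l=\min_{l'}U_{l'}$, with $M=\infty$ if there is none. Let $b_i=\max_{a\in A}|a_i|$. Then, for all $s>1$,*

$$
\mathbb E\big[s^{M-1}\big]\le\min\Big\{e^{(s-1)w},\ \prod_i\big(1+(s-1)b_i\big)\Big\}.
$$

*Proof.* All the values $U_l^m$ and $U_l$ are continuous in $\xi$, so $M$ is measurable.

Take a finite $1/n$-net of $A$ contained in $A$, and let $A_n\subset\mathbb R^n$ be its projection on the first $n$ coordinates. By compactness, $A_n\to A$ in the Hausdorff distance of $\ell_2$. Apply Lemma 1 to $K_n=\operatorname{conv}A_n$, the vector $g^{(n)}=(g_1,\dots,g_n)$, and the strictly convex functions

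$$
\Phi_{l,n}(x)=-J_l\Big(\sum_{i\le n}x_ie_i\Big)+n^{-2}\|x\|_2^2 .
$$

Call the selected index $l_n$ and the face dimension $j_n$. By Lemmas 1 and 2, $\mathbb E[s^{j_n}]$ is at most the claimed bound.

Let $U_{l,n}^m$ be the maximum of $-\Phi_{l,n}(g^{(n)}+u)$ over convex combinations $u$ of $m$ points of $A_n$. Let $U_{l,n}$ be the maximum over $K_n$. Carathéodory's theorem, applied in the selected face, gives

$$
U_{l_n,n}^{\,j_n+1}=U_{l_n,n}=\min_lU_{l,n}. \tag{7}
$$

Almost surely, $\sum_{i\le n}g_ie_i\to\xi$ uniformly and $n^{-2}\|g^{(n)}\|_2^2\to0$. Also, the $J_l$ are Lipschitz, the map $a\mapsto D_a$ is bounded, and $A_n\to A$. Hence, almost surely, $U_{l,n}^m\to U_l^m$ and $U_{l,n}\to U_l$ for all $l$ and $m$.

Suppose $j=\liminf_nj_n$ is finite. Choose a subsequence on which $j_n=j$ and $l_n$ is constant. Passing to the limit in (7) shows that $M\le j+1$. Thus $M-1\le\liminf_nj_n$ almost surely, and Fatou's lemma finishes the proof. ∎

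We can now prove Theorem 1. Let $\mathcal P$ be one of the $N$ compact convex sets of models, and put

$$
\bar d(Q)=\min_{P\in\mathcal P}d(P,Q).
$$

By compactness and the joint assumptions, $\bar d$ satisfies the conditions of Section 2.1. Its associated objective is $\bar J=\inf_{P\in\mathcal P}J_P$. Write $\mathcal D_\infty=\mathcal C+\xi+\operatorname{conv}\mathcal F$. Then

$$
\begin{aligned}
\sup_{\mathcal D_m}\bar J\ &\le\ \inf_{P\in\mathcal P}\sup_{\mathcal D_m}J_P\ \le\ \inf_{P\in\mathcal P}\sup_{\mathcal D_\infty}J_P\\
&\overset{(a)}=\ \min_Q\Big\{\bar d(Q)+\sup_{D\in\mathcal D_m}\big(\mathbb E_{P_X}[D]-\mathbb E_Q[D]\big)\Big\}\ \overset{(b)}=\ \sup_{\mathcal D_\infty}\bar J .
\end{aligned}\tag{8}
$$

Steps (a) and (b) apply (4) to $d$ and to $\bar d$ respectively, using $\operatorname{conv}\mathcal D_m=\mathcal D_\infty$.

Set $\tilde J(h)=\sup_{C\in\mathcal C}\bar J(C+h)$. By (3) and the convexity of $\mathcal C$, this function is either identically $+\infty$, or finite, concave and $2$-Lipschitz.

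In the first case every term of (8) is infinite, and we put $M_{\mathcal P}=1$. In the second case, Lemma 3 with $r=1$ provides $M_{\mathcal P}$ satisfying (2) such that the two ends of (8) agree for $m\ge M_{\mathcal P}$. In both cases, (1) holds for the models in $\mathcal P$ when $m\ge M_{\mathcal P}$.

Let $M$ be the largest of the $N$ variables $M_{\mathcal P}$. Taking the minimum over the $N$ sets proves (1) for $m\ge M$. The inequality $s^{M-1}\le\sum_{\mathcal P}s^{M_{\mathcal P}-1}$ proves (5).

Markov's inequality with $s=2$ gives $\Pr(M>m)\le N2^{-m}e^w$. Since $1/\log2<3/2$, the probability bound follows. For $N=1$, use $1+(s-1)(M-1)\le s^{M-1}$ and let $s\downarrow1$ to obtain $\mathbb E[M-1]\le w$. ∎

### 8.2 Proof of Theorem 2

Put $\tilde J_G(h)=\sup_{C\in\mathcal C}J_{P_{G(Z)}}(C+h)$. If all these functions are identically $+\infty$, take $M=1$. Otherwise discard the infinite ones. The rest are concave and $2$-Lipschitz.

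Let $(h_i)$ be a dense sequence in $C(\mathcal X)$. The sequences $(\tilde J_G(h_i))_i$ form a subset of the separable metric space $\mathbb R^{\mathbb N}$. Choose generators $G_1,G_2,\dots$ whose sequences are dense in this subset.

For $2$-Lipschitz functions, convergence at every $h_i$ implies uniform convergence on totally bounded sets, including $\xi+\operatorname{conv}\mathcal F$. Therefore

$$
\inf_lV(G_l)=\inf_{G\in\mathcal G}V(G)\qquad\text{for every realization of }\xi .
$$

Let $M_r$ be given by Lemma 3 for $\tilde J_{G_1},\dots,\tilde J_{G_r}$, and set $M=\liminf_rM_r$. Fatou's lemma gives (2).

If $m\ge M$, then $M_r\le m$ for infinitely many $r$. Each such $r$ provides a generator with

$$
V_m(G)=V(G)=\min_{l\le r}V(G_l).
$$

Letting $r\to\infty$ proves the identity. Under the compactness and continuity assumptions, any limit point of these generators serves as $G^*$. ∎

### 8.3 Proof of Corollary 1

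If $w=0$, then $A$ is a single point and (4) applies. Otherwise fix $G$, and apply Theorem 1 to this generator with the offset $\sigma\xi$, where $\sigma=2w/m$.

We have $\mathbb E[M-1]\le m/2$, so $\Pr(M>m)\le1/2$. Also, $\operatorname{osc}(\xi)>2\,\mathbb E[\operatorname{osc}(\xi)]$ has probability strictly less than $1/2$. Choose an outcome outside both events.

For this outcome, duality is exact at $G$. By (3), removing the offset changes each of the two values by at most $\sigma\operatorname{osc}(\xi)$. The gap without the offset is thus at most

$$
4\sigma\,\mathbb E[\operatorname{osc}(\xi)]=8w\,\mathbb E[\operatorname{osc}(\xi)]/m .
$$

This deterministic bound holds for every $G$, so we may take infima. ∎

### 8.4 Proofs of Theorem 3 and Corollary 2

Fix $G$ and write $x_i=G(z_i)$. For $\eta>0$, define a linear map into $\mathbb R^{n+1}$ and a concave Lipschitz function on $\mathbb R^{n+1}$ by

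$$
a(D)=\Big(\eta\,\mathbb E_{P_X}[D],\ \frac{D(x_1)}\sigma,\dots,\frac{D(x_n)}\sigma\Big),\qquad J(y)=\frac{y_0}\eta-\log\sum_{i=1}^ne^{\sigma y_i}.
$$

Adjoin an independent standard normal coordinate $g_0$ to $(g_1,\dots,g_n)$. Then

$$
J(g+a(D))=J_{P_{G(Z)}}(D)+\frac{g_0}\eta-\log\sum_{i=1}^ne^{\sigma g_i}.
$$

The last two terms do not depend on $D$. Apply Lemma 3 with $r=1$ and $A=a(\mathcal F)$, viewing $\mathbb R^{n+1}$ as the functions on $n+1$ points.

The resulting variable $M_G$ is the least $m$ for which $\mathcal F_m$ attains $\sup_{\operatorname{conv}\mathcal F}J_{P_{G(Z)}}$. In particular, it does not depend on $\eta$. The width of $A$ is at most $w+\eta\max_{\mathcal F}\|D\|_\infty$, so letting $\eta\to0$ gives (2) for $M_G$. Theorem 3 follows from (4), with $M=\max_GM_G$. ∎

For Corollary 2, take

$$
\mathcal F=\big\{\pm B\max\{0,\langle v,\cdot\rangle\}:\ \|v\|_2\le1\big\}.
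$$

Positive homogeneity gives $\mathcal D=\mathcal F_m$. Moreover,

$$
\mathbb E\max_{D\in\mathcal F}\sum_ig_iD(x_i)\overset{(a)}\le2B\,\mathbb E\max_{\|v\|_2\le1}\sum_ig_i\max\{0,\langle v,x_i\rangle\}\overset{(b)}\le2B\,\mathbb E\Big\|\sum_ig_ix_i\Big\|_2\le2BR\sqrt n .
$$

In (a), the maxima for the two signs are non-negative and have the same law. Step (b) is the Sudakov–Fernique inequality. Hence $w\le2BR\sqrt n/\sigma$, and Theorem 3 applies. ∎

### 8.5 Proof of Theorem 4

After an affine change of coordinates, assume $\mathcal X\subset(0,1)^k$. Let $(\varphi_i)$ be the real trigonometric orthonormal basis of $L^2([0,1]^k)$, with frequencies $\omega_i\in\mathbb Z^k$. Set

$$
e_i=\sigma(1+\|\omega_i\|_2)^{-k-1}\varphi_i .
$$

Then $\sum_i\|e_i\|_\infty<\infty$, so $\sum_ig_ie_i$ converges uniformly almost surely. Call its sum $\sigma\xi_0$.

Choose a smooth function $\chi$ that equals $1$ on $\mathcal X$ and has compact support in the open cube. Define

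$$
\alpha_i(\theta)=(1+\|\omega_i\|_2)^{k+1}\langle\chi f_\theta,\varphi_i\rangle_{L^2}.
$$

By integration by parts, $\alpha_i$ and its gradient in $\theta$ decay faster than every power of $\|\omega_i\|_2$, uniformly for $\|\theta\|_2\le\rho$. Thus $\theta\mapsto\alpha(\theta)$ is $L$-Lipschitz from this ball into $\ell_2$ for some finite $L$. Also, $\beta_i=\max_\Theta|\alpha_i|$ satisfies $\sum_i\beta_i^\eta<\infty$ for every $\eta>0$.

On $\mathcal X$ we have $f_\theta=D_{\alpha(\theta)/\sigma}$. So Section 2.2 applies with the compact set $A=\alpha(\Theta)/\sigma$.

For (a), let $g'$ be standard Gaussian in $\mathbb R^p$. The Sudakov–Fernique inequality gives

$$
w\le\frac L\sigma\,\mathbb E\max_{\theta\in\Theta}\langle g',\theta\rangle\le\frac{L\rho\sqrt p}\sigma .
$$

For (b), use the product bound of Lemma 3 in the proof of Theorem 1. Since $\log(1+x)\le x^\eta/\eta$ for $x\ge0$ and $\eta\in(0,1]$,

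$$
\mathbb E\big[2^{M-1}\big]\le N\prod_i\Big(1+\frac{\beta_i}\sigma\Big)\le N\exp\Big(\frac{\sigma^{-\eta}}\eta\sum_i\beta_i^\eta\Big).
$$

Markov's inequality gives the claim with $C_\eta=\sum_i\beta_i^\eta/(\eta\log2)$. ∎

### 8.6 Proof of Theorem 5

**Part (a).** Let $D_0\in\operatorname{conv}\mathcal D$, and let $x_0$ minimize $D_0$. Take $P=\delta_{x_0}$ and $d=\mathrm{OT}_c$, where $c(x,x')=|D_0(x)-D_0(x')|$. Then

$$
d(P,Q)=\mathbb E_Q[D_0]-D_0(x_0),\qquad d_P^*(D)=\max(D-D_0)+D_0(x_0).
$$

Consequently,

$$
J_P(D_0)-J_P(D)=\max(D-D_0)-\mathbb E_{P_X}[D-D_0]\ge0 .
$$

By (4), the right side of (1) equals $J_P(D_0)$. If (1) holds, compactness provides $D\in\mathcal D$ for which the last display vanishes. Since $P_X$ has full support, $D-D_0$ is constant. Thus $\mathcal D+\mathbb R=\operatorname{conv}\mathcal D+\mathbb R$, which is convex.

**Parts (b) and (c).** Let $\mathcal X=\{0\}\cup\{\pm1/i:i\ge1\}$, and let $P=P_X$ give mass $2^{-i-1}$ to each of $\pm1/i$. Use the KL divergence and $\mathcal C=\{0\}$. For a non-negative sequence $\epsilon\in\ell_2$, put

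$$
e_i=2^{-i}\big(\mathbf 1_{\{1/i\}}-\mathbf 1_{\{-1/i\}}\big),\qquad A=\prod_i\{0,\epsilon_i\}.
$$

The set $A$ is compact, its width is $\sum_i\epsilon_i/\sqrt{2\pi}$, and

$$
J_P(\xi+D_a)=-\log\sum_i2^{-i}\cosh\big(2^{-i}(g_i+a_i)\big).
$$

The closed convex hull of $A$ is $\prod_i[0,\epsilon_i]$. The objective has a unique maximizer $a^*$ on it, where $a_i^*$ is the point of $[0,\epsilon_i]$ nearest to $-g_i$. By compactness, (1) holds exactly when $a^*$ is a convex combination of $m$ points of $A$. Let

$$
I=\{i:\ 0<-g_i<\epsilon_i\}.
$$

For (b), take $\epsilon_i=\sqrt{2\pi}\,w/n$ for $i\le n$, and $\epsilon_i=0$ otherwise. The point $a^*$ lies in the relative interior of a face of dimension $|I|$, and conditionally on that face it has a density there. The convex hulls of at most $|I|$ points of $A$ are finitely many sets of smaller dimension, so $a^*$ almost surely avoids them. On the other hand, $|I|+1$ points suffice by Carathéodory's theorem.

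Hence $M-1=|I|$ almost surely. This variable is binomial with parameters $n$ and $p_n=\Pr(0<g_1<\sqrt{2\pi}\,w/n)$, and $np_n\to w$. Both limits follow.

For (c), take $\epsilon_i=1/i$. By the second Borel–Cantelli lemma, $I$ is almost surely infinite. The ratios $a_i^*/\epsilon_i$ for $i\in I$ are almost surely distinct. A convex combination of $m$ points of $A$ has at most $2^m$ distinct ratios, so (1) fails for every $m$. ∎
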